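# Frequentist coverage of Bayesian credible sets for a multivariate mean under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $(1-\alpha)$-highest posterior density (HPD) credible set for a mean in $\mathbb R^d$ under the uniform prior on an unbounded convex set. For $d=1$, its frequentist coverage is known to be at least $1-3\alpha/2$. We prove a finite-sample bound of this type in every dimension. For Gaussian noise, the optimal replacement for the factor $3/2$ is of order $\sqrt d\,(4/3)^{d/2}$. The same exponential rate holds for a class of spherical log-concave noise distributions. In the Gaussian model with $\alpha=e^{-ad}$, the limiting worst-case coverage jumps from zero to one at an explicit value $a^*\approx0.0272$. Moreover, inflating the credible ball by any factor larger than $2/\sqrt3$ restores coverage in high dimensions for every prior, and this constant is optimal.

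## 1 Introduction

A standard Bayesian way to impose positivity, monotonicity or other order restrictions is to truncate a flat prior to the constraint set. In a location model without constraints, the resulting credible sets are exact confidence sets. Truncation destroys the invariance behind this identity. The Bernstein–von Mises theorem does not repair it, because it is not uniform near the boundary of the parameter space. How much coverage is lost is well understood for a scalar parameter with a lower bound. In this paper we answer the question for a vector parameter.

We observe
$$X=\theta+\varepsilon,\qquad \theta\in\Theta\subseteq\mathbb R^d,$$
where $\varepsilon$ has a known density $g(|\cdot|)$ and $|\cdot|$ is the Euclidean norm. We assume that $g$ belongs to the class $\mathcal G$ of positive, continuous, strictly decreasing and log-concave functions on $[0,\infty)$. The main example is Gaussian noise, $\varepsilon\sim\mathcal N(0,I_d)$. Unless stated otherwise, the prior is Lebesgue measure on $\Theta$. We write $\theta_0$ for the true parameter and
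$$C(\theta_0):=P_{\theta_0}\big(\theta_0\in\operatorname{HPD}_\alpha(X)\big)$$
for the frequentist coverage of the $(1-\alpha)$-HPD credible set.

Let $\mathcal K_d$ be the class of closed, convex and unbounded subsets of $\mathbb R^d$ with non-empty interior. For $d=1$ these are the half-lines and the real line. In general, $\mathcal K_d$ contains the orthant and the cones of monotone and of convex sequences. The class is invariant under invertible linear maps. By sufficiency, our results therefore cover constrained Gaussian linear regression with known variance and any design of full column rank.

Set
$$\kappa_d:=\sqrt d\,\Big(\frac43\Big)^{d/2}.$$
Our main result is that, for Gaussian noise and a universal constant $K$,
$$C(\theta_0)\ge 1-K\kappa_d\,\alpha\qquad\text{for all } d\ge1,\ \alpha\in(0,1),\ \Theta\in\mathcal K_d,\ \theta_0\in\Theta,$$
and that $\kappa_d$ cannot be replaced by a sequence of smaller order. We also determine how far the credibility has to be raised, or the radius inflated, to obtain coverage in high dimensions.

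The factor $\kappa_d$ has a geometric interpretation. Suppose that $X$ lies in $\Theta$ at a large distance $r$ from $\theta_0$. The posterior mass beyond distance $r$ from $X$ is roughly $P(|\varepsilon|>r)$ times the fraction of the sphere of radius $r$ around $X$ that lies in $\Theta$. Non-coverage is inflated by the average reciprocal of this fraction. For a half-line and the least favorable $\theta_0$, the reciprocal is $2$ on one side and $1$ on the other, which gives $3/2$. If $\Theta$ resembles a ball of radius $r$ around $\theta_0$, the fraction is that of a spherical cap of angular radius $60^\circ$, which is of order $1/\kappa_d$. The difficult part is to show that no set in $\mathcal K_d$ is substantially worse, at any level $\alpha$.

The scalar theory begins with Roe and Woodroofe [14] and Zhang and Woodroofe [17], who obtained the bound $C(\theta_0)\ge(1-\alpha)/(1+\alpha)$ for a non-negative normal mean. Marchand and Strawderman [9, 10] extended it to many other models and credible intervals. Their models may contain several parameters, but the target is one real function with one lower bound. Marchand, Strawderman, Bosa and Lmoudden [11] showed that, for symmetric log-concave noise on the line, the minimal coverage is $1-3\alpha/2+O(\alpha^2)$ and at least $1-3\alpha/2$; see also [8]. Duisters and Schmidt-Hieber [6] found the same drop for their $\theta$-min prior, which is supported on $\{0\}\cup\{|\theta|>\lambda\}$. They asked for extensions to the sequence model and to regression, and for sets that are both credible and confidence sets. These questions motivated the present work. We are not aware of an earlier coverage bound for the joint HPD set under general convex constraints. A different approach is to choose the prior so that coverage holds. This is studied for finite and compact parameter spaces in [12, 5].

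The one-dimensional proofs rest on closed-form expressions for the endpoints of the credible set. No such expressions are available here. We instead compare the posterior tail probability with the fractional Bayes factor of O'Hagan [13], using the Brunn–Minkowski inequality. We then prove a sharp bound on the expectation of this Bayes factor that holds for every prior.

Section 2 develops these two tools. The coverage results are stated in Section 3, and inflated credible sets are treated in Section 4. Section 5 contains a discussion and Section 6 the proofs. We write $B(x,r)$ for closed balls, $|A|$ for the volume of a set, $\phi$ for the $\mathcal N(0,I_d)$ density and $\Phi$ for the univariate standard normal c.d.f. The symbol $\lesssim$ denotes inequality up to a universal constant, which in particular does not depend on $d,\alpha,g,\Theta$ or $\theta_0$.

## 2 HPD credible sets and fractional Bayes factors

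Let $r_\alpha(x)$ be the smallest $r$ with $\Pi(B(x,r)\mid x)\ge1-\alpha$. The posterior density is proportional to $g(|\theta-x|)\mathbf 1(\theta\in\Theta)$, so
$$\operatorname{HPD}_\alpha(x)=\Theta\cap B\big(x,r_\alpha(x)\big).$$
By translation, we assume in this section and in the proofs that $\theta_0=0$, unless another value is specified. Define
$$p(x):=\Pi\big(|\theta-x|>|x|\,\big|\,x\big).$$
This is the posterior probability that $\theta$ has a smaller likelihood than $\theta_0$, a quantity that goes back to Dempster [3]. The posterior distribution of $|\theta-x|$ has no atoms, and hence
$$P_0\big(p(X)<\alpha\big)\le 1-C(0)\le P_0\big(p(X)\le\alpha\big).\tag{2.1}$$

The first tool applies to an arbitrary, possibly improper, prior $\mu\neq0$. For $b>0$, let
$$k_b(x):=e^{-b|x|^2/2},\qquad M_b(x):=\int k_b(x-\theta)\,\mu(d\theta).$$

**Theorem 2.1.** *Let $0<b<\beta$ and suppose that $M_b$ is finite everywhere. Define $s$ by $1/s=1/b-1/\beta$. For any $t\in(0,2s)$,*
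$$\frac1{(2\pi)^{d/2}}\int k_t(x)\frac{M_\beta(x)}{M_b(x)}\,dx\le\Big[\frac{\beta t}{b}\Big(1-\frac t{4s}\Big)\Big]^{-d/2}.$$

For $b\in(0,1)$, the fractional Bayes factor of $\mu$ against $\theta=0$ in the Gaussian model is
$$F_b(x):=\frac{M_1(x)/k_1(x)}{M_b(x)/k_b(x)}.$$
Choosing $\beta=1$ and $t=b$ in Theorem 2.1 gives
$$E_0F_b(X)\le\Big(\frac4{3+b}\Big)^{d/2}.\tag{2.2}$$
A direct computation shows that equality holds for $\mu=\mathcal N(0,b^{-1}I_d)$. The limit $b\downarrow0$ is the source of the factor $(4/3)^{d/2}$.

Theorem 2.1 follows from a bound on integrals of the form $\int k_t\,d\nu/(k_s*\nu)$. Related integrals occur in the consistency theory of local averaging estimators [15, 4]. If the kernel is the indicator of a ball, the optimal bound is a packing constant related to kissing numbers, as shown by Aldaz [1, 2]. For the Gaussian kernel, positive definiteness makes an exact evaluation possible. The argument combines the Schur test with the idea behind an inequality of Friedland and Karlin [7] for positive definite non-negative matrices.

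We also need to know where the mass in (2.2) is located. Let $Q_b$ be the measure with Lebesgue density
$$q_b:=\phi F_b=(2\pi)^{-d/2}k_bM_1/M_b.$$

**Lemma 2.2.** *Let $b\in(0,1)$, suppose that $M_b$ is finite everywhere, and set $y_b:=\sqrt{(2+2b)d/(3+b)}$. Then*
$$\int\exp\Big(\frac15\big|\sqrt b\,|x|-y_b\big|\Big)\,Q_b(dx)\le3\Big(\frac4{3+b}\Big)^{d/2}.$$

We now return to the uniform prior on $\Theta$. Set
$$V_x(r):=|\Theta\cap B(x,r)|,\qquad T(r):=\int_r^\infty g(u)\,du.$$

**Lemma 2.3.** *Let $\Theta\in\mathcal K_d$, $g\in\mathcal G$ and $x\in\mathbb R^d$.*

*(i) If $V_x(r)>0$, there is $\gamma\ge1/(2r)$ such that $V_x(u)\le V_x(r)e^{\gamma(u-r)}$ for all $u\ge0$.*

*(ii) For all $r>0$, $\int_{\Theta\setminus B(x,r)}g(|\theta-x|)\,d\theta\ge T(r)V_x(r)/(2r)$.*

*(iii) $p(x)\ge T(|x|)/(2T(0))$.*

In the Gaussian model, $1/F_b(x)$ is the posterior mean of $\exp\{(1-b)(|\theta-x|^2-|x|^2)/2\}$. Chernoff's bound thus gives $F_b(x)\le1/p(x)$. Coverage requires an inequality in the opposite direction, and Lemma 2.3 provides one.

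**Proposition 2.4.** *Let the noise be Gaussian and $0\in\Theta\in\mathcal K_d$. For $|x|\ge1$,*
$$\frac1{p(x)}\lesssim|x|+|x|^2\int_{1/(8|x|^2)}^1F_b(x)\,\frac{db}b.$$

## 3 Coverage

For a given noise distribution, define the worst-case non-coverage by
$$\operatorname{Err}_d(\alpha):=\sup_{\Theta\in\mathcal K_d}\ \sup_{\theta_0\in\Theta}\big(1-C(\theta_0)\big).$$

**Theorem 3.1 (Worst-case coverage).** *Let the noise be Gaussian. There is a universal constant $K$ such that, for all $d\geq 1$,*
$$\frac{\kappa_d}K\le\liminf_{\alpha\downarrow0}\frac{\operatorname{Err}_d(\alpha)}\alpha\le\sup_{0<\alpha<1}\frac{\operatorname{Err}_d(\alpha)}\alpha\le K\kappa_d.$$

No condition is imposed on the boundary of $\Theta$, on its angles or on the position of $\theta_0$. In particular, the HPD set with credibility $1-\alpha/(K\kappa_d)$ is a $(1-\alpha)$-confidence set for every $\Theta\in\mathcal K_d$. The lower bound is attained on the axis of a circular cylinder. Such a cylinder is a limit of circular cones, and the proof shows that restricting to convex cones does not improve the order.

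The exponential rate is not specific to Gaussian noise.

**Theorem 3.2.** *There is a universal constant $K$ such that, for all $d\ge1$ and all noise densities with $g\in\mathcal G$,*
$$\frac{\kappa_d}K\le\liminf_{\alpha\downarrow0}\frac{\operatorname{Err}_d(\alpha)}\alpha\le\sup_{0<\alpha<1}\frac{\operatorname{Err}_d(\alpha)}\alpha\le Kd^3\kappa_d.$$

These lower bounds concern very small $\alpha$. They leave open which credibility is needed merely to make the coverage tend to one as $d\to\infty$. By Theorem 3.1, $\alpha=e^{-ad}$ suffices if $a>\frac12\log\frac43\approx0.144$. The exact threshold is much smaller. Set
$$a^*:=\frac12\Big(3\sqrt2-4-\log\frac{1+\sqrt2}2\Big)\approx0.0272.$$

**Theorem 3.3 (Phase transition).** *For Gaussian noise,*
$$\lim_{d\to\infty}\operatorname{Err}_d(e^{-ad})=\begin{cases}1,&0<a<a^*,\\0,&a>a^*.\end{cases}$$

The next result complements these theorems for three other classes of constraints.

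**Proposition 3.4.**

*(i) Let the noise be Gaussian and let $\Theta$ be compact and convex with non-empty interior. Then $\sup_{\theta_0\in\Theta}(1-C(\theta_0))/\alpha\to\infty$ as $\alpha\downarrow0$.*

*(ii) Let the noise be Gaussian and $\Theta=\Theta_1^d$, where $\Theta_1=[0,\infty)$ or $\Theta_1=\{t:|t|\geq\lambda\}$ with $\lambda>0$. There is $t\in\Theta_1$ such that, for any fixed $\alpha$, $C((t,\dots,t))\to0$ as $d\to\infty$.*

*(iii) Let $g\in\mathcal G$ and let $\Theta\neq\varnothing$ be the complement of an open convex set. Then $C(\theta_0)\ge(1-\alpha)/(1+\alpha)$ for all $d$ and all $\theta_0\in\Theta$.*

By (i) and Theorem 3.1, a closed convex constraint with non-empty interior has uniform coverage $1-O(\alpha)$ in the Gaussian model if and only if it is unbounded. Part (ii) shows that coverage collapses in high dimensions already for the orthant, and for the sequence model with the slab of the $\theta$-min prior of [6] in each coordinate. If the $\theta$-min condition is imposed on the Euclidean norm instead, then (iii) applies and the classical one-dimensional bound holds in all dimensions.

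## 4 Inflated credible sets

Instead of raising the credibility, one can multiply the radius by a constant $L$, as is common in nonparametric Bayes [16]. For this correction no convexity is needed. We allow any prior $\mu$ with $M_1$ finite everywhere and define $r_\alpha(x)$ as before. This includes the uniform prior on any set of positive volume, spike-and-slab priors and the horseshoe. For non-uniform priors, $B(x,r_\alpha(x))$ is a credible ball but in general not the HPD set.

**Theorem 4.1.** *Let the noise be Gaussian and $\alpha\in(0,1)$.*

*(i) Let $L=\frac2{\sqrt3}e^u$ with $u>0$. For every such prior, every $d$ and every $\theta_0\in\mathbb R^d$,*
$$P_{\theta_0}\big(\theta_0\notin B(X,Lr_\alpha(X))\big)\le\frac1{(1-\alpha)(\cosh u)^d}.$$

*(ii) Let $0<L<2/\sqrt3$. There are sets $\Theta\in\mathcal K_d$ and points $\theta_0\in\Theta$ such that, under the uniform prior on $\Theta$, this probability tends to one as $d\to\infty$.*

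If $u$ solves $(\cosh u)^d=1/(\alpha(1-\alpha))$, the inflated ball has both credibility and coverage at least $1-\alpha$, whatever the prior. For fixed $\alpha$, the corresponding factor is $L=2/\sqrt3+O(d^{-1/2})$, an inflation of about $15.5\%$ in the limit.

## 5 Discussion

The duality with post-selection inference observed in [6] carries over to $\mathbb R^d$. The set $\{\theta:X\in\operatorname{HPD}_\alpha(\theta)\}$ has coverage $1-\alpha$ conditionally on the selection event $X\in\Theta$. By the symmetry of the noise, its posterior probability given $X=x\in\Theta$ under the flat prior on $\mathbb R^d$ equals $C(x)$. Theorem 3.1 therefore also gives the worst-case credibility of these post-selection sets.

We have not optimized the universal constants, and for $d=1$ the bounds in [11] are more precise than ours. We do not know whether the factor $d^3$ in Theorem 3.2 can be removed. The balls in Theorem 4.1 are centered at $X$ and do not adapt in size to sparsity. Finally, all results concern the joint credible set and a known noise distribution. Marginal credible intervals and unknown variance are not covered.

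## 6 Proofs

### 6.1 Proofs for Section 2

**Proof of Theorem 2.1.** We use the identity
$$k_s*k_u=\Big(\frac{2\pi}{s+u}\Big)^{d/2}k_{su/(s+u)}.$$
Let $\nu(dx)=M_\beta(x)\,dx$ and $D:=k_s*\nu=(2\pi/(s+\beta))^{d/2}M_b$. Since $(s+\beta)/s=\beta/b$, the claim is equivalent to
$$\int\frac{k_t}D\,d\nu\le\Big[\frac ts\Big(1-\frac t{4s}\Big)\Big]^{-d/2}.\tag{6.1}$$

For finite signed measures, let $[\eta_1,\eta_2]:=\iint k_s(x-y)\,\eta_1(dx)\eta_2(dy)$. This form is positive semidefinite, because $k_s$ has a positive Fourier transform. Put
$$h:=k_{t/2},\qquad u:=\frac{st}{2s-t},\qquad \zeta(dx):=\Big(\frac{s+u}{2\pi}\Big)^{d/2}k_u(x)\,dx.$$
Then $k_s*\zeta=h$ and
$$[\zeta,\zeta]=\int h\,d\zeta=\Big(\frac{s+u}{u+t/2}\Big)^{d/2}=\Big(\frac{4s^2}{t(4s-t)}\Big)^{d/2},$$
which is the right hand side of (6.1).

Fix a ball $B$ and let $d\eta:=\mathbf 1_B\,(h/D)\,d\nu$. This measure is finite, since $\nu$ is locally finite and $D$ is bounded away from zero on $B$. Set $I:=\int_Bh^2/D\,d\nu=[\zeta,\eta]<\infty$. By $2vw\le v^2+w^2$ and the symmetry of $k_s$,
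$$[\eta,\eta]=\int_B\int_Bk_s(x-y)\frac{h(x)}{D(x)}\frac{h(y)}{D(y)}\,\nu(dy)\nu(dx)\le\int_B\frac{h(x)^2}{D(x)^2}\,D(x)\,\nu(dx)=I.$$
The Cauchy–Schwarz inequality gives $I^2\le[\zeta,\zeta]\,I$, so $I\le[\zeta,\zeta]$. Letting $B\uparrow\mathbb R^d$ and using $h^2=k_t$ proves (6.1). ∎

**Proof of Lemma 2.2.** For $v\in[1/2,3/2]$, Theorem 2.1 with $\beta=1$ and $t=vb$ gives
$$\int e^{(1-v)b|x|^2/2}\,Q_b(dx)\le e^{d f(v)/2},\qquad f(v):=-\log v-\log\Big(1-\frac{v(1-b)}4\Big).$$
We have $f(1)=\log\frac4{3+b}$, $f'(1)=-y_b^2/d$ and $f''\le6$ on this interval. Taking $1-v=\pm1/(2\sqrt d)$ and applying Taylor's formula yields
$$\int\exp\Big(\pm\frac{b|x|^2-y_b^2}{4\sqrt d}\Big)\,Q_b(dx)\le e^{3/8}\Big(\frac4{3+b}\Big)^{d/2}.$$
Add the two inequalities. The claim follows from $2e^{3/8}\le3$, $y_b\ge\frac45\sqrt d$ and $\big|b|x|^2-y_b^2\big|\ge y_b\big|\sqrt b|x|-y_b\big|$. ∎

**Proof of Lemma 2.3.** As $\Theta$ is closed, convex and unbounded, there is a unit vector $e$ with $\Theta+te\subseteq\Theta$ for all $t\ge0$. Suppose that $V_x(r)>0$. Let $A$ be the $(d-1)$-dimensional volume of the projection of $\Theta\cap B(x,r)$ onto $e^\perp$, with $A=1$ if $d=1$.

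A line parallel to $e$ that meets $\Theta\cap B(x,r)$ stays in $\Theta$ after it leaves the ball in direction $e$. Along this part of the line, the distance to $x$ increases from $r$ to $\infty$ at speed at most one. Also, $|\theta-x|\ge|\langle\theta-x,e\rangle|$ everywhere. Fubini's theorem thus gives
$$\int_{\Theta\setminus B(x,r)}f(|\theta-x|)\,d\theta\ge A\int_r^\infty f,\qquad\int_{\Theta\cap B(x,r)}f(|\theta-x|)\,d\theta\le2A\int_0^rf.\tag{6.2}$$
The first inequality holds for all measurable $f\ge0$, and the second for non-increasing $f\ge0$.

The choice $f=1$ gives $A\ge V_x(r)/(2r)$. The choice $f=g$ then gives (ii) and, with $r=|x|$, also (iii). Both statements are trivial if the relevant volume $V_x(r)$ is zero.

For (i), take $f=\mathbf 1_{(r,r+\delta]}$ to get $V_x(r+\delta)-V_x(r)\ge\delta V_x(r)/(2r)$. By the Brunn–Minkowski inequality, $V_x^{1/d}$, and hence $\log V_x$, is concave on the interval where $V_x>0$. The right derivative $\gamma$ of $\log V_x$ at $r$ therefore has both required properties. ∎

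**Lemma 6.1.** *Let $\mu$ be Lebesgue measure on $\Theta$ and $r=|x|$. Suppose that $V_x(u)\le V_0e^{b_0r(u-r)}$ for all $u\ge0$, where $V_0>0$ and $1/(4r^2)\le b_0<1$. Then*
$$\frac1{V_0}\lesssim r^2\int_{b_0/2}^{b_0}\frac{k_b(x)}{M_b(x)}\,db.$$

*Proof.* Let $J:=[b_0-\sqrt{b_0}/(4r),\,b_0]$. Since $r\sqrt{b_0}\ge1/2$, we have $J\subseteq[b_0/2,b_0]$, and $0\le(b_0-b)r\le\sqrt b$ for $b\in J$. Write $M_b(x)=\int_0^\infty bu\,e^{-bu^2/2}V_x(u)\,du$ and substitute $u=r+y/\sqrt b$. For $b\in J$, this gives
$$\frac{M_b(x)}{k_b(x)}\le V_0\int_{\mathbb R}\big(r\sqrt b+|y|\big)e^{|y|-y^2/2}\,dy\lesssim V_0\,r\sqrt{b_0}.$$
Take reciprocals and integrate over $J$. ∎

**Proof of Proposition 2.4.** Let $r=|x|$, $r_1=r+1/r\le2r$ and $V_0=V_x(r_1)$. The point $0\in\Theta$ lies in the interior of $B(x,r_1)$, so $V_0>0$. Apply Lemma 2.3 (i) at $r_1$ and write $\gamma=b_0r$. Then $b_0\ge1/(4r^2)$,
$$V_x(r)\le V_0e^{-b_0},\qquad\text{and}\qquad V_x(u)\le V_0e^{b_0r(u-r)}\quad\text{for all }u\ge0.$$
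Using $r_1^2\le r^2+3$, we obtain
$$N:=\int_{\Theta\setminus B(x,r)}k_1(x-\theta)\,d\theta\ge e^{-r_1^2/2}\big(V_0-V_x(r)\big)\gtrsim(b_0\wedge1)\,k_1(x)V_0.$$
Recall that $1/p(x)=M_1(x)/N$. If $b_0<1$, Lemma 6.1 gives
$$\frac1{p(x)}\lesssim\frac{M_1(x)}{b_0k_1(x)V_0}\lesssim r^2\int_{b_0/2}^{b_0}F_b(x)\,\frac{db}b.$$
If $b_0\ge1$, then $e^{-u^2/2}V_x(u)\le V_0k_1(x)e^{-(u-r)^2/2}$ for $u\le r$. Therefore
$$M_1(x)-N=k_1(x)V_x(r)+\int_0^rue^{-u^2/2}V_x(u)\,du\lesssim r\,k_1(x)V_0\lesssim rN,$$
and $1/p(x)\lesssim r$. ∎

### 6.2 Proofs for Section 3

Applying Markov's inequality directly to Proposition 2.4 would lose a factor that grows as $\alpha\downarrow0$. The next lemma avoids this loss. Far from the origin, it charges the probability along each ray to a short segment preceding the first point of non-coverage.

**Lemma 6.2.** *Let $g\in\mathcal G$ and $0<z<R$. Let $E\subseteq\{z\le|x|\le R\}$ and $H\ge0$ be measurable, and suppose that*
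$$t^d\,T(|x|)\le|x|\,H(tx)\qquad\text{for all }x\in E,\ t\in[1/2,1].$$
*Then $P_0(X\in E)\le9d\int_SH(x)\,dx$, where $S:=\{(1-\frac1{2d})z\le|x|\le R\}$.*

*Proof.* By log-concavity, the hazard rate $\Lambda:=g/T$ is non-decreasing. Let $r_0$ solve $r_0\Lambda(r_0)=2d$. For $r\ge r_0$,
$$\big(r^{d-1}T(r)\big)'\le-\tfrac12r^{d-1}g(r),\qquad\text{and hence}\qquad\int_r^\infty u^{d-1}g(u)\,du\le2r^{d-1}T(r).\tag{6.3}$$
If $x\in E$ and $|x|\le r_0$, then $g(|x|)\le2dT(|x|)/|x|\le2dH(x)$. These points contribute at most $2d\int_SH$.

Now fix a unit vector $\omega$ and let $\rho>r_0$ satisfy $\rho\omega\in E$. Then
$$\int_{(1-\frac1{2d})\rho}^\rho H(r\omega)r^{d-1}\,dr\ge\rho^{d-1}T(\rho)\int_{1-\frac1{2d}}^1t^{2d-1}\,dt\ge\frac{1-e^{-1}}{2d}\rho^{d-1}T(\rho).$$
Together with (6.3), this shows that
$$\int_\rho^\infty g(r)r^{d-1}\,dr\le7d\int_0^\infty(\mathbf 1_SH)(r\omega)\,r^{d-1}\,dr.$$
The right hand side does not depend on $\rho$. Letting $\rho$ decrease to its infimum, we see that it also bounds $\int_{r_0}^\infty\mathbf 1_E(r\omega)g(r)r^{d-1}\,dr$. Integration over $\omega$ completes the proof. ∎

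**Proof of the upper bound in Theorem 3.1.** We may assume that $\alpha\le c_0/\sqrt d$ for a small universal constant $c_0$, since otherwise $\kappa_d\alpha\gtrsim1$.

*Step 1: truncation.* Let $z:=\Phi^{-1}(1-\alpha)\ge1$, $R:=z+3\sqrt d$ and $b_*:=1/(8R^2)$. Gaussian concentration gives
$$P_0(|X|>R)\le e^{-(z+2)^2/2}\le\Phi(z+1)-\Phi(z)\le\alpha.$$
By (2.1), it remains to bound the probability of $E:=\{x:p(x)\le\alpha,\ |x|\le R\}$. Lemma 2.3 (iii) shows that $|x|\ge z$ on $E$.

Since $z\le\sqrt{2\log(1/\alpha)}$, we can make $\alpha R$ as small as we wish through the choice of $c_0$. The first term in Proposition 2.4 can then be absorbed into the left hand side. Thus there is a universal $K_1$ such that every $x\in E$ satisfies at least one of
$$\phi(x)\le K_1\alpha|x|^2\int_{1/2}^1q_b(x)\frac{db}b,\qquad\phi(x)\le K_1\alpha|x|^2\int_{b_*}^{1/2}q_b(x)\frac{db}b.$$
Denote the corresponding subsets of $E$ by $E_1$ and $E_2$.

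*Step 2: large $b$.* For $b\ge1/2$, we have $|x|^2\lesssim d\exp(\frac15|\sqrt b|x|-y_b|)$. Lemma 2.2 yields
$$P_0(X\in E_1)\lesssim\alpha\,d\,(8/7)^{d/2}\lesssim\alpha\kappa_d.$$

*Step 3: small $b$.* Let $t\in[1/2,1]$. Since $0\in\Theta$, we have $t\Theta\subseteq\Theta$ and
$$M_1(tx)\ge t^d\int_\Theta e^{-t^2|x-\theta|^2/2}\,d\theta\ge t^dM_1(x).$$
Moreover, $M_b(x)/k_b(x)=\int_\Theta e^{b\langle\theta,x\rangle-b|\theta|^2/2}\,d\theta$ does not increase if $(x,b)$ is replaced by $(tx,b/t)$. Hence $q_{b/t}(tx)\ge t^dq_b(x)$ for $b<1/2$.

For Gaussian noise, $T(|x|)\le\phi(x)/|x|$. The measure $db/b$ is scale invariant, so Lemma 6.2 applies to $E_2$ with $H=K_1\alpha\int_{b_*}^1q_b\,db/b$. It gives
$$P_0(X\in E_2)\lesssim\alpha\,d\int_{b_*}^1Q_b(S)\,\frac{db}b.\tag{6.4}$$

*Step 4: only a narrow range of $b$ contributes.* Write $y=\sqrt b\,R$ and $y_0=\sqrt{2d/3}$. We have $0\le y_b-y_0\le\sqrt{bd}$. For $x\in S$,
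$$0\le y-\sqrt b\,|x|\le3\sqrt{bd}+\frac y{2d}\le3\sqrt{bd}+\frac{|y-y_0|}2+\frac12.$$
It follows that $|\sqrt b|x|-y_b|\ge\frac12|y-y_0|-4\sqrt{bd}-\frac12$ on $S$. By Lemma 2.2 and $\log(1+b/3)\ge b/4$,
$$Q_b(S)\lesssim\Big(\frac43\Big)^{d/2}\exp\Big(-\frac{bd}8+\frac45\sqrt{bd}-\frac{|y-y_0|}{10}\Big)\lesssim\Big(\frac43\Big)^{d/2}e^{-|y-y_0|/10}.$$
Substituting in (6.4) and splitting the integral at $y_0/2$, we obtain
$$P_0(X\in E_2)\lesssim\alpha\,d\Big(\frac43\Big)^{d/2}\int_{1/\sqrt8}^\infty e^{-|y-y_0|/10}\,\frac{dy}y\lesssim\alpha\,\frac d{y_0}\Big(\frac43\Big)^{d/2}\lesssim\alpha\kappa_d.\qquad∎$$

**Proof of the lower bounds in Theorems 3.1 and 3.2.** For $d\le3$ it suffices to take $\Theta=\mathbb R^d$, for which $C(\theta_0)=1-\alpha$. Let $d\ge4$ and write $x'$ for the first $d-1$ coordinates of $x$. Let $U,U^*$ be independent and uniform on the unit sphere, and put $W:=U+U^*$. We first show that
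$$\pi_d:=P(|W'|\le1)\lesssim1/\kappa_d.\tag{6.5}$$

A coordinate of $U$ has density $c_d(1-s^2)^{(d-3)/2}$ on $(-1,1)$, with $c_d\lesssim\sqrt d$. Hence $|W|^2=2+2\langle U,U^*\rangle$ has density $\frac{c_d}2(y-y^2/4)^{(d-3)/2}$ on $(0,4)$. The weighted arithmetic-geometric mean inequality gives $y-y^2/4\le\frac34y^{2/3}$, and therefore
$$P(|W|^2\le y)\lesssim y^{d/3}/\kappa_d\qquad\text{for all }y>0.$$
By rotation invariance, $W/|W|$ is uniform on the sphere and independent of $|W|$. Conditioning on its last coordinate yields
$$\pi_d\lesssim\frac{c_d}{\kappa_d}\int_{-1}^1(1-s^2)^{d/6-3/2}\,ds.$$
The integral equals $\sqrt\pi\,\Gamma(d/6-1/2)/\Gamma(d/6)\lesssim d^{-1/2}$ for $d\ge4$. This proves (6.5).

Now fix $d$ and $g$. Let $\bar F(r):=P(|\varepsilon|>r)$ and $\Theta:=\{\theta:|\theta'|\le r+\sqrt r\}$, and let $r\to\infty$. Let $\xi,\xi^*$ be independent and distributed as $\varepsilon$ given $|\varepsilon|>r$. For $|x|>r$,
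$$p(x)\le\bar F(r)\,\frac{P(x+\xi^*\in\Theta)}{P(x+\varepsilon\in\Theta)}.$$
The density of $|\varepsilon|$ is log-concave, so the overshoot $|\xi|-r$ is bounded in probability. At $x=\xi$, the denominator therefore tends to one in probability. Also, $(\xi+\xi^*)/(r+\sqrt r)$ converges in distribution to $W$, so the numerator has expectation at most $\pi_d+o(1)$.

Set $\alpha:=4\pi_d\bar F(r)$. By Markov's inequality, $P(p(\xi)<\alpha)\ge1/2$ for all large $r$. With (2.1) and (6.5),
$$1-C(0)\ge P_0\big(p(X)<\alpha\big)\ge\frac{\bar F(r)}2=\frac\alpha{8\pi_d}\gtrsim\kappa_d\,\alpha.$$
As $\bar F$ is continuous, every sufficiently small $\alpha$ arises in this way. This proves the lower bounds.

Finally, the sets $\Theta_n:=\{\theta:|\theta'|\le(r+\sqrt r)(1+\theta_d/n)\}$ are translates of circular cones, and $\mathbf 1_{\Theta_n}\to\mathbf 1_\Theta$ almost everywhere. The corresponding functions $p_n$ converge pointwise to $p$. Fatou's lemma gives $\liminf_nP_0(p_n(X)<\alpha)\ge P_0(p(X)<\alpha)$, so the lower bound also holds over convex cones. ∎

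**Proof of the upper bound in Theorem 3.2.** We may assume that $\alpha\le1/6$.

*Step 1: truncation.* Define $z$ by $T(z)=2\alpha T(0)$ and let $R:=4dz$. By Lemma 2.3 (iii), $p(x)\le\alpha$ implies $|x|\ge z$. The hazard rate satisfies $z\Lambda(z)\ge\int_0^z\Lambda=\log(1/(2\alpha))\ge1$, so (6.3) applies for $r\ge2dz$. It shows that the logarithmic derivative of $r^{d-1}T(r)$ is at most $-\Lambda(z)/2$ on this range. With $\sigma_d$ the surface area of the unit sphere,
$$P(|\varepsilon|>R)\le2\sigma_dR^{d-1}T(R)\le4\alpha\,\sigma_d(2dz)^{d-1}T(2dz)\le4\alpha\,P(|\varepsilon|>2dz)\le4\alpha.$$
It remains to consider $E:=\{x:p(x)\le\alpha,\ |x|\le R\}$.

*Step 2: reduction to an average.* Let $\bar g(x)$ be the average of $g(|\theta-x|)$ over $\theta\in\Theta\cap B(x,|x|)$, with $\bar g(x)=0$ if this set has volume zero. On $E$, the volume is positive, and the posterior mass outside $B(x,|x|)$ is at most $2\alpha$ times the mass inside. Lemma 2.3 (ii) gives $T(|x|)\le4\alpha|x|\bar g(x)$ on $E$.

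For $t\in(0,1]$,
$$t\big(\Theta\cap B(x,|x|)\big)\subseteq\Theta\cap B(tx,t|x|)\subseteq\Theta\cap B(x,|x|).$$
Use the first inclusion in the numerator of $\bar g(tx)$ and the second in its denominator. As $g$ is decreasing, we get $\bar g(tx)\ge t^d\bar g(x)$. Lemma 6.2 with $H=4\alpha\bar g$ now yields
$$P_0(X\in E)\lesssim\alpha\,d\int_{z/2\le|x|\le4dz}\bar g(x)\,dx.$$
The domain is covered by $O(\log(2d))$ shells of the form $D=\{r\le|x|\le2r\}$. It is thus enough to prove that $\int_D\bar g\lesssim d\kappa_d$ for every such shell.

*Step 3: one shell.* Write $g(u)=\int\mathbf 1(u\le a)\,\zeta(da)$ with $\zeta=-dg$. Then $\int|B(0,a)|\,\zeta(da)=1$ and $\bar g=\int h_a\,\zeta(da)$, where
$$h_a(x):=\frac{V_x(a\wedge|x|)}{V_x(|x|)},\qquad 0/0:=0.$$
It suffices to show that
$$\int_Dh_a(x)\,dx\lesssim d\kappa_d\,|B(0,a)|.\tag{6.6}$$
After a dilation of $\Theta$ and $D$, we may assume that $a=\sqrt d$. Points with $|x|\le a$ contribute at most $|B(0,a)|$. For $|x|>a$ with $V_x(|x|)>0$, apply Lemma 2.3 (i) at radius $|x|$ and write $\gamma=b_0|x|$.

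If $b_0\ge1$, then $h_a(x)\le e^{-a(|x|-a)}\le(a/|x|)^d$. The integral of this bound over $D$ is $d\log(2)\,|B(0,a)|$.

If $b_0<1$, we combine $V_x(a)\le e^{d/2}M_1(x)$ with Lemma 6.1 and Stirling's formula to get
$$h_a(x)\lesssim(2\pi e)^{d/2}|x|^2\int_0^1q_b(x)\,db\lesssim\sqrt d\,|B(0,a)|\,r^2\int_0^1q_b(x)\,db.$$
By Lemma 2.2 and $y_b\le\sqrt d$,
$$r^2\int_0^1Q_b(D)\,db\lesssim\Big(\frac43\Big)^{d/2}\int_0^\infty y\,e^{-(y-\sqrt d)_+/5}\,dy\lesssim d\Big(\frac43\Big)^{d/2}.$$
This proves (6.6). ∎

The next lemma provides the least favorable sets for Theorems 3.3 and 4.1.

**Lemma 6.3.** *Let the noise be Gaussian, fix $v,\tau\in(0,1)$ and $\ell>0$, and let $\Theta=\{\theta:|\theta'|\le\varrho\}$ with $\varrho^2=(v+v^2)d+d^{3/4}$. As $d\to\infty$, with $P_0$-probability tending to one,*
$$\Pi\big(|\theta-X|^2>\ell|X|^2\,\big|\,X\big)\le\exp\Big\{\frac d2\Big[\frac{\tau(1-v)^2}{1-\tau v}-\log(1-\tau v)-\tau\ell\Big]+o(d)\Big\}.$$

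*Proof.* It is enough to consider $x$ with $\big||x'|^2-d\big|\le d^{2/3}$. Let $G_x:=\mathcal N(vx',vI_{d-1})\otimes\mathcal N(x_d,1)$. The posterior has a density with respect to $G_x$ that is proportional to
$$w(\theta):=\mathbf 1(|\theta'|\le\varrho)\exp\Big(\frac{1-v}{2v}\big(|\theta'|^2-\varrho^2\big)\Big)\le1.$$
Under $G_x$, the variable $|\theta'|^2$ has mean $(v+v^2)d+O(d^{2/3})$ and variance $O(d)$. It therefore lies in $[\varrho^2-2d^{3/4},\varrho^2]$ with probability tending to one. Hence $\int w\,dG_x\ge e^{-o(d)}$ and $\Pi(\cdot\mid x)\le e^{o(d)}G_x$, uniformly in $x$. The claim follows from Markov's inequality, $|x|\ge|x'|$ and
$$\int e^{\tau|\theta-x|^2/2}\,G_x(d\theta)=(1-\tau)^{-1/2}(1-\tau v)^{-(d-1)/2}\exp\Big(\frac{\tau(1-v)^2|x'|^2}{2(1-\tau v)}\Big).\qquad∎$$

**Proof of Theorem 3.3.** Apply Lemma 6.3 with $\ell=1$ and $v=\tau=\sqrt2-1$. Since $1-v^2=2v$, the term in square brackets equals
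$$\frac{(1-v)^2}2-\log(2v)-v=4-3\sqrt2+\log\frac{1+\sqrt2}2=-2a^*.$$
Thus $p(X)\le e^{-a^*d+o(d)}$ with probability tending to one. By (2.1), this proves the claim for $a<a^*$.

For $a>a^*$, let $0\in\Theta\in\mathcal K_d$ be arbitrary and put $A_d:=\{x:||x|^2-d|\le d^{2/3}\}$. Every $b\in(0,1)$ can be written as $b=\rho/D$ with $\rho\in(0,1)$ and $D:=1+\rho-\rho^2$. Apply Theorem 2.1 with $\beta=1$ and $t=2\rho/(1+\rho)$. Here $t/s=2(1-\rho)<2$, and the inequality becomes
$$\int e^{(b-t)|x|^2/2}\,Q_b(dx)\le D^{-d/2}.$$
Since $|b-t|\le1$, we obtain
$$Q_b(A_d)\le e^{d\Psi(\rho)/2+d^{2/3}},\qquad\Psi(\rho):=\frac{2\rho}{1+\rho}-\frac\rho D-\log D.$$
Differentiation gives
$$\Psi'(\rho)=\frac{\rho(1+\rho^2)(1-2\rho^2)}{(1+\rho)^2D^2},$$
so $\Psi(\rho)\le\Psi(1/\sqrt2)=2a^*$. For large $d$, we have $1\le|x|^2\le2d$ on $A_d$. Proposition 2.4 then gives
$$E_0\Big[\frac{\mathbf 1(X\in A_d)}{p(X)}\Big]\lesssim\sqrt d+d\log(16d)\,e^{a^*d+d^{2/3}}.$$
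By Markov's inequality and $P_0(X\in A_d)\to1$, we conclude that $P_0(p(X)\le e^{-ad})\to0$ uniformly in $\Theta$. ∎

**Proof of Proposition 3.4.** *(i)* The credibility is exactly $1-\alpha$ for every $x$. Fubini's theorem therefore gives
$$\int_\Theta\frac{1-C(\theta_0)}\alpha\,d\theta_0=|\Theta|.\tag{6.7}$$
Consider an interior point, translated to the origin, with $B(0,\delta)\subseteq\Theta\subseteq B(0,\rho)$. For $x\ne0$, the half-ball $\{|\theta|\le\delta,\ \langle\theta,x\rangle<0\}$ lies outside $B(x,|x|)$. On $\Theta$, the likelihood ratio $e^{\langle\theta,x\rangle-|\theta|^2/2}$ lies between $e^{-\rho|x|-\rho^2/2}$ and $e^{\rho|x|}$. Hence $p(x)\ge ce^{-2\rho|x|}$ for some $c>0$, and the Gaussian tail of $|X|$ gives $1-C(0)=o(\alpha)$.

The integrand in (6.7) thus tends to zero almost everywhere. By dominated convergence, it cannot be uniformly bounded along any sequence $\alpha\downarrow0$.

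*(ii)* Let $\varphi$ be the univariate standard normal density and $m(x):=\int_{\Theta_1}\varphi(x-t)\,dt$. In each coordinate, the posterior mean of $(\theta_i-x_i)^2$ is $1+m''(x_i)/m(x_i)$, which grows at most quadratically. Put $h(t):=\int(m''/m)(x)\varphi(x-t)\,dx$. Since $m''$ is integrable,
$$\int_{\Theta_1}h(t)\,dt=\int m''(x)\,dx=0.$$
If $h\ge0$ on $\Theta_1$, then $h$ vanishes on an interval. Completeness of the normal location family would give $m''=0$, which is false. So $h(t)<0$ for some $t\in\Theta_1$.

Take $\theta_0=(t,\dots,t)$ and draw $\theta$ from the posterior. The pairs $(X_i,\theta_i)$ are i.i.d. By the law of large numbers, $|\theta-X|^2/d\to1+h(t)<1$, while $|\theta_0-X|^2/d\to1$. Hence $\Pi(|\theta-X|>|\theta_0-X|\mid X)\to0$ in mean, and $C(\theta_0)\to0$.

*(iii)* We adapt the one-dimensional argument of [14, 9]. Let $f_x(u)$ be the fraction of the sphere of radius $u$ around $x$ that lies in $\Theta$, and let $\bar F(r)=P(|\varepsilon|>r)$. Then
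$$p(x)=\frac{E\big[f_x(|\varepsilon|)\mathbf 1(|\varepsilon|>|x|)\big]}{E f_x(|\varepsilon|)}.$$
If $x\notin\Theta$, convexity of the complement shows that $f_x$ is non-decreasing, so $p(x)\ge\bar F(|x|)$. If $x\in\Theta$, then $\Theta$ contains a half-space with $x$ on its boundary, so $1/2\le f_x\le1$. In both cases,
$$p(x)\ge\frac{\bar F(|x|)}{2-\bar F(|x|)}.$$
Since $\bar F(|X|)$ is uniform on $(0,1)$ under $P_0$, it follows that $P_0(p(X)\le\alpha)\le2\alpha/(1+\alpha)$. ∎

### 6.3 Proofs for Section 4

**Proof of Theorem 4.1.** *(i)* Put
$$\ell:=L^{-2}=\tfrac34e^{-2u},\qquad\delta:=\tfrac23(e^{2u}-1),\qquad t:=1-\delta\ell=\tfrac12(1+e^{-2u}).$$
Markov's inequality under the posterior gives
$$\Pi\big(|\theta-x|\le|x|/L\,\big|\,x\big)\le e^{\delta\ell|x|^2/2}\,\frac{M_{1+\delta}(x)}{M_1(x)}.$$
Multiply by $\phi(x)$, integrate, and apply Theorem 2.1 with $b=1$ and $\beta=1+\delta$. This is allowed because $t<1<s=(1+\delta)/\delta$. We obtain
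$$E_0\,\Pi\big(|\theta-X|\le|X|/L\,\big|\,X\big)\le\Big[t\Big(1+\delta-\frac{t\delta}4\Big)\Big]^{-d/2}\le\Big[t\Big(1+\frac{3\delta}4\Big)\Big]^{-d/2}=(\cosh u)^{-d}.$$
On the event $|X|>Lr_\alpha(X)$, the posterior probability on the left is at least $1-\alpha$. A second application of Markov's inequality proves (i).

*(ii)* Apply Lemma 6.3 with $v=1/2$ and $\ell=L^{-2}>3/4$. The term in square brackets is $\tau(3/4-\ell)+O(\tau^2)$, which is negative for small $\tau$. With probability tending to one, the posterior mass outside $B(X,|X|/L)$ is therefore smaller than $\alpha$. On this event, $Lr_\alpha(X)<|X|$. ∎
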